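\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true, linkcolor=black, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\So}{\mathcal{S}_0}
\newcommand{\Sh}{\widehat{\mathcal{S}}}

\begin{document}

\title{A Short Proof of Sure Screening of Fixed Effects\\ in Ultrahigh-dimensional Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear mixed model with exponentially many candidate fixed effects is usually screened before it is fitted.
Ghosh and Thoresen (2026) introduced a robust screening procedure for this purpose, DPD-SISP.
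Their main theorem states that, with exponentially high probability, it keeps every active covariate
and returns a model of controlled size.
We derive both assertions, under the same assumptions, by summing one two-sided inequality for the indicator that a covariate is selected.
The proof takes a few lines and gives a smaller failure probability for the size bound.
It also covers screening with a fixed model size and conditional screening.
As a supplement, we give direct sufficient conditions for the Gaussian working density
under which the proxy matrix needs no exponential tail bound.
\end{abstract}

\section{Introduction}\label{SEC:intro}

Linear mixed models (LMMs) describe clustered and longitudinal data through fixed effects (FEs), shared by all clusters,
and random effects (REs), specific to each.
In genomic studies the candidate FEs can far outnumber the observations.
Sure independence screening \citep{fan2008} deals with this by fitting one covariate at a time
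and discarding those whose fitted effect is small.
Two guarantees are needed for such a rule: no active covariate should be lost, and few covariates should remain.

\cite{fan2010} proved both guarantees for marginal likelihood screening in generalized linear models (their Theorems 4 and 5).
Their scheme was carried over to conditional screening by \cite{barut2016},
and to screening by the density power divergence (DPD) of \cite{basu1998} by \cite{ghosh2023}.
For LMMs, \cite{gt2026} proposed DPD-SISP, which applies DPD screening after whitening each cluster with a proxy covariance matrix.
Their main result, Theorem 4.2, follows the same scheme and is proved by two separate arguments.
The first controls the largest estimation error over the active set.
The second controls the largest error over all covariates, at another tolerance,
counts the large population slopes, and compares the sample and population level sets.

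In this paper, we replace these arguments by one inequality.
Let $\So$ be the active set, $\Sh$ the set selected at threshold $\gamma_n$, and $\beta_j^M$ the $j$-th population slope.
Let $J_j$ equal one if the estimate of $\beta_j^M$ is off by more than $\gamma_n/2$, and zero otherwise.
Under the minimal signal condition, for every $j$ and every sample,
\begin{equation}\label{EQ:key}
\ind\{j\in\So\}-J_j\;\le\;\ind\{j\in\Sh\}\;\le\;\frac{4(\beta_j^M)^2}{\gamma_n^2}+J_j .
\end{equation}
Summing the left half gives sure screening, and summing the right half gives the size bound.
There is a single tolerance, no maximum over covariates, and no separate counting step.

The original proof is already short and elementary, so the simplification is one of structure and uses no new probabilistic tool.
Bounding the model size by the sum of squared population slopes is the idea of \cite{fan2010}.
Counting selection errors in expectation is familiar from work on Hamming loss \citep{genovese2009,butucea2018}
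and on false positive rates \citep{zhao2012}.
Inequality \eqref{EQ:key} combines the two.
Because it records how many estimates are inaccurate, it yields a stronger statement than the original.

Section \ref{SEC:notation} describes the model and the procedure.
Section \ref{SEC:general} states the main theorem, whose complete proof is Appendix \ref{APP:main}.
Sections \ref{SEC:variants} and \ref{SEC:gauss} give further uses of \eqref{EQ:key}; the main proof does not rely on them.

\section{Model Framework and Notation}\label{SEC:notation}

We use the setting of \cite{gt2026}.
There are $m$ independent clusters of sizes $n_1,\ldots,n_m$, with $n=\sum_i n_i$, and
\[
\bm y_i=\mathbf X_i\bm\beta_0+\mathbf Z_i\bm b_i+\bm\varepsilon_i,\qquad i=1,\ldots,m .
\]
The columns of $\mathbf X_i$ are $\bm x_{ij}$, $j\in\mathcal I=\{1,\ldots,p\}$, where $\log p=O(n^\tau)$ for some $\tau\in(0,1)$.
The REs $\bm b_i$ and errors $\bm\varepsilon_i$ are independent and centered, with covariances $\bm\Psi$ and $\sigma^2\mathbb I$.
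They need not be Gaussian.
The active set $\So$ is the support of $\bm\beta_0$, and $s=|\So|$.

Given a positive semidefinite proxy $\bm P$ for $\sigma^{-2}\bm\Psi$, put
\[
\bm\Sigma_i=\sigma^{-2}\mathbf Z_i\bm\Psi\mathbf Z_i^\top+\mathbb I,\qquad
\widehat{\bm\Sigma}_i=\mathbf Z_i\bm P\mathbf Z_i^\top+\mathbb I .
\]
Multiplying $\bm y_i$ and $\bm x_{ij}$ by $\bm\Sigma_i^{-1/2}$ gives the oracle data $\bm y_i^*$, $\bm x_{ij}^*$.
Multiplying them by $\widehat{\bm\Sigma}_i^{-1/2}$ gives the feasible data $\widetilde{\bm y}_i$, $\widetilde{\bm x}_{ij}$.
We also write $\bm\Sigma^*=n^{-1}\sum_iE[\mathbf X_i^\top\bm\Sigma_i^{-1}\mathbf X_i]$.

For a working error density $f_\eta$ and $\alpha>0$, the DPD loss is
\[
V_\alpha(y,\mu,\eta)=\int f_\eta^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_\eta^\alpha(y-\mu)+\frac1\alpha ,
\]
and $V_0(y,\mu,\eta)=-\log f_\eta(y-\mu)$.
We fix $\alpha\ge0$ and drop it from the remaining notation.
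For $\bm\theta=(\theta_0,\theta_1,\eta)$, let
\[
\widehat L_j(\bm\theta)=\frac1n\sum_{i=1}^m\sum_{k=1}^{n_i}
V_\alpha(\widetilde y_{ik},\theta_0+\theta_1\widetilde x_{ij,k},\eta).
\]
Let $L_j^*$ be the same average for the oracle data, and let $L_j=EL_j^*$.
We denote the minimizers of $\widehat L_j$, of its population version, and of $L_j$ by
$\widehat{\bm\theta}_j$, $\bm\theta_j^P$ and $\bm\theta_j^M$, respectively.
Their slope components are $\widehat\beta_j$, $\beta_j^P$ and $\beta_j^M$, and $\bm\beta^M=(\beta_1^M,\ldots,\beta_p^M)^\top$.
At threshold $\gamma_n>0$, DPD-SISP selects
\[
\Sh=\{j\in\mathcal I:|\widehat\beta_j|\ge\gamma_n\}.
\]

\section{Theoretical Guarantees for the DPD-SISP}\label{SEC:theory}

\subsection{Sure Screening under General LMMs}\label{SEC:general}

Fix $\kappa\in(0,1/2)$. The following are the assumptions of Theorem 4.2 of \cite{gt2026}, with their labels.

\begin{itemize}
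\item[(B1)] Each $c>0$ admits a sequence $R_n$ with $n^{-\tau}\log R_n\to-\infty$ and
\[
\max_{j\in\mathcal I}P\big(|\widehat\beta_j-\beta_j^P|>cn^{-\kappa}\big)=O(R_n).
\]
\item[(B2)] Each $c>0$ admits a sequence $\widetilde R_n$ with $n^{-\tau}\log\widetilde R_n\to-\infty$ and
\[
\max_{j\in\mathcal I}P\big(|\beta_j^P-\beta_j^M|>cn^{-\kappa}\big)=O(\widetilde R_n).
\]
\item[(B3)] For a constant $c_2>0$, every $j\in\So$ has $|\beta_j^M|\ge c_2n^{-\kappa}$.
\item[(B4)] $\|\bm\beta^M\|_2^2=O(\lambda_{\max}(\bm\Sigma^*))$.
\end{itemize}

\begin{theorem}\label{THM:main}
Assume (B1)--(B3), and let $\gamma_n=Cn^{-\kappa}$ with $0<C\le c_2/2$.
Let $R_n$ and $\widetilde R_n$ be the sequences for $c=C/4$, and put $M_n=4\|\bm\beta^M\|_2^2/\gamma_n^2$.
There is a constant $K$ such that the following hold for all large $n$, with $\rho_n=K(R_n+\widetilde R_n)$.
\begin{itemize}
\item[a)] $P(\So\not\subseteq\Sh)\le E|\So\setminus\Sh|\le s\rho_n$.
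\item[b)] For every integer $k\ge0$,
\[
P\big(|\Sh|>M_n+k\big)\le\frac{p\rho_n}{k+1}.
\]
If (B4) also holds, then $M_n=O(n^{2\kappa}\lambda_{\max}(\bm\Sigma^*))$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{APP:main}.
Part (a) and the case $k=0$ of Part (b) give Theorem 4.2 of \cite{gt2026}.
Since $\log p=O(n^\tau)$, both failure probabilities are eventually below $\exp(-An^\tau)$ for every fixed $A$.
The choice $k=\lfloor n^{2\kappa}\lambda_{\max}(\bm\Sigma^*)\rfloor$ improves on that theorem:
the model size keeps the same order, while the factor $p$ in the failure probability becomes
$p/\{n^{2\kappa}\lambda_{\max}(\bm\Sigma^*)\}$.

\begin{remark}
The sequences in (B1)--(B2) depend on $c$.
The original statement leaves $c$ implicit, and its proof of Part (a) uses $c=c_2/4$.
Our proof gives Part (a) for this choice as well.
Indeed, the left half of \eqref{EQ:key} stays true when $J_j$ is defined with tolerance $c_2n^{-\kappa}/2$,
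because $c_2n^{-\kappa}-c_2n^{-\kappa}/2\ge\gamma_n$.
\end{remark}

\subsection{Fixed Model Size and Conditional Screening}\label{SEC:variants}

In practice one often keeps the $d$ covariates with the largest $|\widehat\beta_j|$.
Assume (B1)--(B3) and $M_n\le d\le p$.
With probability at least $1-p\rho_n$ all the $J_j$ vanish, and then \eqref{EQ:key} gives $\So\subseteq\Sh$ and $|\Sh|\le d$.
Every member of $\Sh$ ranks strictly above every non-member, so the top $d$ covariates contain $\So$, however ties are broken.
Under (B4), this covers the usual choice $d=\lfloor n/\log n\rfloor$ when $n^{2\kappa}\lambda_{\max}(\bm\Sigma^*)=o(n/\log n)$.

The conditional procedure of \citet[Section 5]{gt2026} includes a prescribed set $\mathcal C$ of covariates in every fit and in the final model.
Our proof does not use how the slopes are computed.
Hence, if (B1)--(B3) hold for the conditional slopes, Theorem \ref{THM:main} applies to them
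with $\mathcal I\setminus\mathcal C$ and $\So\setminus\mathcal C$ in place of $\mathcal I$ and $\So$.
The final model contains $\So$ with probability at least $1-s\rho_n$.
With probability at least $1-p\rho_n$ it has at most $|\mathcal C|+M_n$ members, where $M_n$ is formed from the conditional slopes.

\subsection{Sure Screening under the Gaussian Working Density}\label{SEC:gauss}

The intermediate slope $\beta_j^P$ does not appear in \eqref{EQ:key}.
One may therefore bound $J_j$ directly, without verifying (B1) and (B2) separately.
This is useful because the verification of (B2) in \citet[Theorem 4.3]{gt2026} assumes that
$\partial^2V_\alpha/\partial\mu^2$ stays away from zero.
For the $N(0,\eta)$ working density and $\alpha>0$, this derivative vanishes at $(y-\mu)^2=\eta/\alpha$.

Take this working density and $\alpha>0$; the true errors may still be non-Gaussian.
Fix $B>1$, restrict all minimizations to $\Theta=[-B,B]^2\times[B^{-1},B]$, and consider the following conditions.

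\begin{itemize}
\item[(D1)] The triples $(\bm y_i,\mathbf X_i,\mathbf Z_i)$ are independent.
For all $i$ and $j$, we have $n_i\le B$, $\|\bm x_{ij}\|_2\le B$ and $E\|\bm y_i\|_2\le B$.
\item[(D2)] For a constant $v>0$, all $j\in\mathcal I$ and all $\bm\theta\in\Theta$,
\[
L_j(\bm\theta)-L_j(\bm\theta_j^M)\ge v\|\bm\theta-\bm\theta_j^M\|_2^2 .
\]
\end{itemize}

Condition (D2) is the analogue of Condition C$'$ of \cite{fan2010}.
It concerns only the expected loss and does not require convexity.
Let $\Delta=\max_i\|\widehat{\bm\Sigma}_i-\bm\Sigma_i\|_{op}$ be the proxy error.

\begin{theorem}\label{THM:gauss}
In this setting assume (D1), (D2) and (B3), and take $\gamma_n$ and $M_n$ as in Theorem \ref{THM:main}.
The proxy may be computed from the data used for screening.
There are constants $a,b>0$ such that, for all large $n$,
\begin{itemize}
\item[a)] $P(\So\not\subseteq\Sh)\le P(\Delta>an^{-\kappa})+s\exp(-bn^{1-2\kappa})$;
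\item[b)] $P(|\Sh|>M_n)\le P(\Delta>an^{-\kappa})+p\exp(-bn^{1-2\kappa})$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{APP:gauss}.
The proxy term is multiplied by neither $s$ nor $p$.
Thus both probabilities tend to zero if $\Delta=o_P(n^{-\kappa})$ and $\tau<1-2\kappa$.

\begin{remark}\label{REM:tau}
The hypotheses of Theorem \ref{THM:gauss} differ from those of the Gaussian specialization in \citet[Theorem 4.4]{gt2026},
which we do not claim to prove.
That statement imposes no relation between $\tau$ and $\kappa$, and Appendix \ref{APP:example} shows that its size bound
can fail at $\alpha=0$ when $\tau>1-2\kappa$.
Their main theorem is unaffected, since it assumes (B1).
\end{remark}

\section{Concluding Remarks}

Sure screening and size control for DPD-SISP are the two halves of \eqref{EQ:key}.
The only probabilistic input is a bound on the chance that a single slope is estimated badly,
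so the argument applies to any rule that thresholds estimated marginal coefficients.
For a particular model, the real work lies in obtaining that bound and in checking (B3) and (B4).
Theorem \ref{THM:gauss} supplies the bound for bounded covariates and cluster sizes under quadratic growth.
We have not treated unbounded covariates or growing clusters.

\appendix
\section{Proofs of the Results}

\subsection{Proof of Theorem \ref{THM:main}}\label{APP:main}

Let $J_j=\ind\{|\widehat\beta_j-\beta_j^M|>\gamma_n/2\}$.
By the triangle inequality and (B1)--(B2) with $c=C/4$, there is a $K$ such that $EJ_j\le\rho_n$ for all $j$ and all large $n$.

Inequality \eqref{EQ:key} is trivial if $J_j=1$.
If $J_j=0$, it holds because an active $j$ has $|\widehat\beta_j|\ge2\gamma_n-\gamma_n/2\ge\gamma_n$ by (B3),
and a selected $j$ has $|\beta_j^M|\ge\gamma_n/2$.
Summing its left half over $\So$ and its right half over $\mathcal I$ gives
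\begin{equation}\label{EQ:sums}
|\So\setminus\Sh|\le\sum_{j\in\So}J_j,\qquad |\Sh|\le M_n+\sum_{j\in\mathcal I}J_j .
\end{equation}
The two sums are nonnegative integers with means at most $s\rho_n$ and $p\rho_n$, so Markov's inequality gives (a) and (b).
Under (B4), $M_n=4C^{-2}n^{2\kappa}\|\bm\beta^M\|_2^2$ has the stated order.
\qed

\subsection{Proof of Theorem \ref{THM:gauss}}\label{APP:gauss}

We use two standard devices, both proved below in the form needed:
stability of minimizers under quadratic growth \citep[Chapter 4]{bonnans2000},
and uniform convergence of gradients for a nonconvex loss, as in \cite{mei2018}.
We also use Theorem 2 of \cite{hoeffding1963}.
Put $w_i=n_i/n$, so that $\sum_iw_i^2\le B/n$.
For independent $\xi_i\in[-1,1]$ and $t>0$, that theorem gives
\begin{equation}\label{EQ:hoeffding}
P\Big(\Big|\sum_iw_i(\xi_i-E\xi_i)\Big|>t\Big)\le2e^{-nt^2/(2B)} .
\end{equation}

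Let $g(y,x,\bm\theta)=\nabla_{\bm\theta}V_\alpha(y,\theta_0+\theta_1x,\eta)$ on $\mathbb R\times[-B,B]\times\Theta$,
and write $r=y-\theta_0-\theta_1x$.
Each entry of $g$ and of its first derivatives is a bounded function of $\eta$
plus $e^{-\alpha r^2/(2\eta)}$ times a polynomial in $r$ with bounded coefficients.
So there is a constant $G=G(\alpha,B)$ such that $\|g\|_2\le G$ and $g$ is $G$-Lipschitz.
In particular, $\nabla L_j=E\nabla L_j^*$.
Since $\bm\Sigma_i,\widehat{\bm\Sigma}_i\succeq\mathbb I$, all whitened covariate values lie in $[-B,B]$.
Fix $j$, and set $a=vC/\{2G(4B+6)\}$ and $t=an^{-\kappa}$.

\medskip\noindent\textbf{Reduction to gradients.}
Let $H=\sup_\Theta\|\nabla\widehat L_j-\nabla L_j\|_2$.
By (D2), the minimality of $\widehat{\bm\theta}_j$, and the convexity of $\Theta$,
\[
v\|\widehat{\bm\theta}_j-\bm\theta_j^M\|_2^2
\le(L_j-\widehat L_j)(\widehat{\bm\theta}_j)-(L_j-\widehat L_j)(\bm\theta_j^M)
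\le H\|\widehat{\bm\theta}_j-\bm\theta_j^M\|_2 .
\]
Hence $J_j=0$ whenever $H\le v\gamma_n/2=(4B+6)Gt$.

\medskip\noindent\textbf{Proxy error.}
For positive definite $\bm A$ we have $\bm A^{-1/2}=(2/\pi)\int_0^\infty(\bm A+u^2\mathbb I)^{-1}du$.
Together with $\bm A^{-1}-\bm D^{-1}=\bm A^{-1}(\bm D-\bm A)\bm D^{-1}$, this gives
\[
\|\widehat{\bm\Sigma}_i^{-1/2}-\bm\Sigma_i^{-1/2}\|_{op}\le\frac{2\Delta}{\pi}\int_0^\infty\frac{du}{(1+u^2)^2}=\frac\Delta2 .
\]
On $\{\Delta\le t\}$ it follows that
\[
\sup_\Theta\|\nabla\widehat L_j-\nabla L_j^*\|_2\le2G\sum_iw_iU_i,
\qquad U_i=\min\{1,\,t(\|\bm y_i\|_2+B)\}.
\]
The $U_i$ do not involve the proxy. They are independent, with $EU_i\le2Bt$.
By \eqref{EQ:hoeffding}, the right side is at most $(4B+2)Gt$ outside an event of probability at most $2e^{-nt^2/(2B)}$.

\medskip\noindent\textbf{Sampling error.}
Choose $N=O(t^{-3})$ points of $\Theta$ such that every point of $\Theta$ is within distance $t$ of one of them.
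At each chosen point, apply \eqref{EQ:hoeffding} to the three coordinates of $\nabla L_j^*/G$,
with $\xi_i$ the average over cluster $i$.
As $\nabla L_j^*-\nabla L_j$ is $2G$-Lipschitz, we obtain
\[
\sup_\Theta\|\nabla L_j^*-\nabla L_j\|_2\le(\sqrt3+2)Gt\le4Gt
\]
outside an event of probability at most $6Ne^{-nt^2/(2B)}$.

\medskip\noindent\textbf{Conclusion.}
Put $b=a^2/(4B)$. The three steps show that, for all $j$ and all large $n$,
\[
E\big[J_j\ind\{\Delta\le t\}\big]\le(2+6N)e^{-nt^2/(2B)}\le\exp(-bn^{1-2\kappa}).
\]
The inequalities \eqref{EQ:sums} use only (B3).
Multiply both sums in \eqref{EQ:sums} by $\ind\{\Delta\le t\}$, apply Markov's inequality, and add $P(\Delta>t)$.
This gives (a) and (b).
\qed

\subsection{The Example in Remark \ref{REM:tau}}\label{APP:example}

Take a Gaussian LMM with $n_i=1$, $\mathbf Z_i=\bm\Psi=\bm P=\sigma^2=1$, $\bm\beta_0=(1,0,\ldots,0)^\top$,
and independent standard normal covariates.
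Let $\alpha=0$, minimize without constraints, and let $p=\lceil\exp(n^\tau)\rceil$ with $1-2\kappa<\tau<1$.
The second moments are bounded, the active signal is constant, $\bm\Sigma_i=2$, and the proxy is exact.
So the hypotheses of \citet[Theorem 4.4]{gt2026} hold, and $\lambda_{\max}(\bm\Sigma^*)=1/2$.

Here $\widehat\beta_j$ is a least squares slope.
Let $T^2=\sum_i(y_i-\bar y)^2$, so that $T^2/n\to3$ in probability.
Given the responses, $\widehat\beta_2,\ldots,\widehat\beta_p$ are independent copies of $T\xi/(\xi^2+W)$,
where $\xi\sim N(0,1)$ and $W\sim\chi^2_{n-2}$ are independent.
Suppose $T^2\ge n$.
Then this ratio is at least $Cn^{-\kappa}$ on the event $\{W\le2n,\ 3Cn^{1/2-\kappa}\le\xi\le\sqrt n\}$,
which has probability at least $\exp\{-O(n^{1-2\kappa})\}$.
The number of inactive covariates selected is therefore conditionally binomial with mean $\exp\{(1-o(1))n^\tau\}$.
By Chebyshev's inequality, $P(|\Sh|>\exp(n^\tau/2))\to1$ for every fixed $C>0$.
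\qed

\begin{thebibliography}{99}

\bibitem[Barut et al.(2016)]{barut2016}
Barut, E., Fan, J., and Verhasselt, A. (2016).
Conditional sure independence screening.
\emph{Journal of the American Statistical Association}, 111:1266--1277.

\bibitem[Basu et al.(1998)]{basu1998}
Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998).
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85:549--559.

\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
Bonnans, J. F. and Shapiro, A. (2000).
\emph{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Butucea et al.(2018)]{butucea2018}
Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018).
Variable selection with Hamming loss.
\emph{Annals of Statistics}, 46:1837--1875.

\bibitem[Fan and Lv(2008)]{fan2008}
Fan, J. and Lv, J. (2008).
Sure independence screening for ultrahigh dimensional feature space.
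\emph{Journal of the Royal Statistical Society, Series B}, 70:849--911.

\bibitem[Fan and Song(2010)]{fan2010}
Fan, J. and Song, R. (2010).
Sure independence screening in generalized linear models with NP-dimensionality.
\emph{Annals of Statistics}, 38:3567--3604.

\bibitem[Genovese et al.(2009)]{genovese2009}
Genovese, C., Jin, J., and Wasserman, L. (2009).
Revisiting marginal regression. arXiv:0911.4080.

\bibitem[Ghosh et al.(2023)]{ghosh2023}
Ghosh, A., Ponzi, E., Sandanger, T., and Thoresen, M. (2023).
Robust sure independence screening for nonpolynomial dimensional generalized linear models.
\emph{Scandinavian Journal of Statistics}, 50. arXiv:2005.12068.

\bibitem[Ghosh and Thoresen(2026)]{gt2026}
Ghosh, A. and Thoresen, M. (2026).
Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models.
arXiv:2606.27789.

\bibitem[Hoeffding(1963)]{hoeffding1963}
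Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Mei et al.(2018)]{mei2018}
Mei, S., Bai, Y., and Montanari, A. (2018).
The landscape of empirical risk for nonconvex losses.
\emph{Annals of Statistics}, 46:2747--2774.

\bibitem[Zhao and Li(2012)]{zhao2012}
Zhao, S. D. and Li, Y. (2012).
Principled sure independence screening for Cox models with ultra-high-dimensional covariates.
\emph{Journal of Multivariate Analysis}, 105:397--411.

\end{thebibliography}

\end{document}
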